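# A SHORT PROOF OF THE RAZAVI–LUO ENERGY BOUND FOR DISTRIBUTED QUADRATIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two nodes minimize a positive definite quadratic function by gradient steps of size $1/(t+1)$, each node updating one variable. In every round, each node sends a linear combination of its last two iterates over a channel with uncorrelated additive noise. Razavi and Luo gave a condition under which this algorithm converges in mean square, and showed that mean square error $\epsilon$ costs communication energy $\Omega(\epsilon^{-1})$. The energy bound presupposes that the minimizer is nonzero and that some channel noise enters the updates. We give a short, self-contained proof of both results. Messages and noise pass through the same linear filter, so the energy bound reduces to one Cauchy–Schwarz inequality and a telescoping sum. The proof yields an explicit constant, is uniform in the messaging coefficients, and applies to any number of synchronized nodes.

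***Index Terms*—** Distributed optimization, Analog messaging, Communication energy, Stochastic approximation, Lower bound

## 1. INTRODUCTION

Suppose that the nodes of a network must minimize a common cost function, and that each node learns the variables of the others only through noisy channels. When the nodes are battery powered sensors, a natural measure of complexity is the energy they transmit before reaching a given accuracy. Sending increments rather than values saves energy, but it lets noise accumulate at the receiver. The question is how much can be gained by balancing these two effects.

Tsitsiklis and Luo [7] counted the bits needed for optimization over a noiseless link. Jha, Mayekar and Tyagi [1] bounded worst-case convergence rates when gradients cross a Gaussian channel. Our subject is Theorem 1 of Razavi and Luo [4], which gives a convergence condition and an $\Omega(\epsilon^{-1})$ energy bound for a fixed quadratic cost and the algorithms of Section 2. The thesis [3] and the article [5] continue that study for strongly convex costs. We have not had access to their proofs, so our comparisons are with [4].

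The proof in [4] diagonalizes the Hessian and derives two-sided asymptotics for the resulting products. It then estimates the error and the energy separately in terms of the messaging coefficients. The two estimates are combined by the Cauchy–Schwarz inequality and an exchange of summations, and a second Cauchy–Schwarz inequality controls a remainder.

We keep the idea of pairing error with energy and exchanging summations, which is due to [4]. Our contribution is to do this *before estimating either quantity*, by pairing the exact noise response with the exact mean message. The messaging coefficients then cancel identically. This removes the diagonalization, the two-sided asymptotics, the separate energy estimate and the second Cauchy–Schwarz inequality. Our convergence proof follows [4], with a one-sided norm bound in place of the diagonalization. That bound and the telescoping sum below are standard devices of linear stochastic approximation (compare [2]), and we prove both. The pairing is of the kind familiar from the matched filter and Cramér–Rao bounds.

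Vectors are bold, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb E$ is expectation. Empty products equal $1$ or $I$.

## 2. ALGORITHM FRAMEWORK

We use the model of [4], first with two nodes $S_1,S_2$. Let
$$f(\mathbf x)=\tfrac12\mathbf x^\top A\mathbf x+\mathbf b^\top\mathbf x+c,$$
where $A=(a_{l,m})$ is symmetric with smallest eigenvalue $\lambda>0$. The minimizer is $\mathbf x^*=-A^{-1}\mathbf b$. Node $S_l$ holds the coordinate $x_l(t)$ of the iterate $\mathbf x(t)$, and $\mathbf x(1)$ is a fixed starting point. Write $\mathbf e(t)=\mathbf x(t)-\mathbf x^*$. The output of $T\ge1$ rounds is $\mathbf x(T+1)$, and it is an *$\epsilon$-minimizer* if $\mathbb E\|\mathbf e(T+1)\|^2\le\epsilon$.

**A. Communication scheme:** Fix coefficients $\gamma(t)\ge0$ with $\gamma(1)=0$. In round $t\geq 1$, node $S_l$ transmits
$$y^l(t)=x_l(t)-\gamma(t)x_l(t-1).\tag{1}$$
The energy spent by this node and the total energy are
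$$E^l_{com}(T)=\sum_{t=1}^T\mathbb E\,[y^l(t)^2],\qquad E_{com}(T)=\sum_lE^l_{com}(T).$$
The channel from $S_m$ to $S_l$ adds noise $n^{m,l}(t)$ of mean zero and variance $\sigma_{m,l}^2$. Noise terms belonging to different channels or rounds are uncorrelated.

**B. Local computation scheme:** Node $S_l$ refreshes its copy $x_m^l$ of the other node's variable and takes a Robbins–Monro step [6]:
$$x_m^l(t+1)=\gamma(t)x_m^l(t)+y^m(t)+n^{m,l}(t),\tag{2}$$
$$x_l(t+1)=x_l(t)-\frac{a_{l,l}x_l(t)+\sum_{m\ne l}a_{l,m}x_m^l(t+1)+b_l}{t+1}.\tag{3}$$

The new noise entering the gradient in round $t$ is the vector $\boldsymbol\xi(t)$ with coordinates
$$\xi_l(t)=\sum_{m\ne l}a_{l,m}n^{m,l}(t).$$
These vectors are centered, uncorrelated across rounds, and have a common covariance. We write $\boldsymbol\xi=\boldsymbol\xi(1)$.

## 3. CONVERGENCE AND THE REQUIRED ENERGY

Define
$$\alpha(j,t)=\sum_{i=j}^t\frac1{i+1}\Big(\frac{i+1}{t+1}\Big)^{\lambda}\prod_{k=j+1}^i\gamma(k),\qquad \kappa=\|\mathbf x^*\|^2\;\mathbb E\|A^{-1}\boldsymbol\xi\|^2 .$$
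In [4], the power in $\alpha$ is specified only up to constant factors. All terms are nonnegative, so this does not affect condition (4) below.

**Theorem 1**

**(a)** *The algorithm (1)–(3) converges to $\mathbf x^*$ in mean square if*
$$\lim_{t\to\infty}\sum_{j=0}^t\alpha(j,t)^2=0.\tag{4}$$

**(b)** *Suppose $\kappa>0$. For each $\delta\in(0,1)$ there is an $\epsilon_0>0$, independent of $\gamma$ and $T$, such that if $0<\epsilon\le\epsilon_0$ and the output of $T\ge1$ rounds is an $\epsilon$-minimizer, then*
$$E_{com}(T)\ge(1-\delta)\,\kappa\,\epsilon^{-1}.$$

The condition $\kappa>0$ means that $\mathbf b\ne0$, $a_{1,2}\ne0$, and at least one channel is noisy. It is used tacitly in [4], where the corresponding constants are treated as positive. Section 4 shows that the $\Omega(\epsilon^{-1})$ bound can fail without it.

**Proof (a)** By (1) and (2), the copying error $w(t)=x_m^l(t+1)-x_m(t)$ satisfies $w(t)=\gamma(t)w(t-1)+n^{m,l}(t)$. Hence (3) reads
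$$\mathbf e(t+1)=\Big(I-\frac A{t+1}\Big)\mathbf e(t)-\frac{\mathbf v(t)}{t+1},\qquad \mathbf v(t)=\gamma(t)\mathbf v(t-1)+\boldsymbol\xi(t).\tag{5}$$
Let $\Phi(i,t)=\prod_{k=i+1}^t\big(I-\frac A{k+1}\big)$. We need one estimate for these products.

**Lemma 1** *There is a constant $C$, depending only on $A$, such that $\|\Phi(i,t)\|\le C\big(\frac{i+1}{t+1}\big)^\lambda$ for $0\le i\le t$.*

Indeed, once $k+1\ge\|A\|$,
$$\Big\|I-\frac A{k+1}\Big\|=1-\frac\lambda{k+1}\le e^{-\lambda/(k+1)}\le\Big(\frac{k+1}{k+2}\Big)^\lambda .$$
The finitely many smaller $k$ cost a constant factor. The product of the right sides over $i<k\le t$ is $\big(\frac{i+2}{t+2}\big)^\lambda\le2^\lambda\big(\frac{i+1}{t+1}\big)^\lambda$, which proves the lemma.

Now put
$$K(j,t)=\sum_{i=j}^t\frac{\Phi(i,t)}{i+1}\prod_{k=j+1}^i\gamma(k).$$
Suppose that two scalar or vector sequences satisfy $q(t)=\gamma(t)q(t-1)+p(t)$ for $t\ge1$. Since $\gamma(1)=0$, we have $q(i)=\sum_{j=1}^ip(j)\prod_{k=j+1}^i\gamma(k)$. Exchanging summations gives
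$$\sum_{i=1}^t\frac{\Phi(i,t)}{i+1}\,q(i)=\sum_{j=1}^tK(j,t)\,p(j).\tag{6}$$

Unroll (5) and apply (6) to the noise, with $(p,q)=(\boldsymbol\xi,\mathbf v)$:
$$\mathbf e(t+1)=\Phi(0,t)\mathbf e(1)-\sum_{j=1}^tK(j,t)\boldsymbol\xi(j).\tag{7}$$
The noise terms are centered and uncorrelated, so
$$\mathbb E\|\mathbf e(t+1)\|^2=\|\Phi(0,t)\mathbf e(1)\|^2+\sum_{j=1}^t\mathbb E\|K(j,t)\boldsymbol\xi\|^2.\tag{8}$$
Lemma 1 gives $\|K(j,t)\|\le C\alpha(j,t)$. Therefore
$$\mathbb E\|\mathbf e(t+1)\|^2\le\frac{C^2\|\mathbf e(1)\|^2}{(t+1)^{2\lambda}}+C^2\,\mathbb E\|\boldsymbol\xi\|^2\sum_{j=1}^t\alpha(j,t)^2,\tag{9}$$
which tends to zero under (4). ∎

**Proof (b)** By (1), identity (6) also applies to the mean message, with $(p,q)=(\mathbb Ey^l,\mathbb Ex_l)$:
$$M_l(T):=\sum_{i=1}^T\frac{\Phi(i,T)}{i+1}\,\mathbb Ex_l(i)=\sum_{j=1}^TK(j,T)\,\mathbb Ey^l(j).$$
Apply this matrix to $\boldsymbol\xi$. The Cauchy–Schwarz inequality in $j$, followed by $(\mathbb Ey)^2\le\mathbb E[y^2]$ and (8), gives
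$$\mathbb E\|M_l(T)\boldsymbol\xi\|^2\le\sum_{j=1}^T\big(\mathbb Ey^l(j)\big)^2\;\sum_{j=1}^T\mathbb E\|K(j,T)\boldsymbol\xi\|^2\le E^l_{com}(T)\;\mathbb E\|\mathbf e(T+1)\|^2.\tag{10}$$

We next find the limit of the left side. By (7),
$$\mathbb E\mathbf x(i)=\mathbf x^*+\Phi(0,i-1)\mathbf e(1),$$
so $M_l(T)$ does not depend on $\gamma$. Since $\Phi(i,T)A/(i+1)=\Phi(i,T)-\Phi(i-1,T)$, the contribution of $\mathbf x^*$ to $M_l(T)$ telescopes to $x_l^*(I-\Phi(0,T))A^{-1}$. By Lemma 1, this tends to $x_l^*A^{-1}$, and the remaining contribution has norm at most
$$\sum_{i=1}^T\frac{\|\Phi(i,T)\|\,\|\Phi(0,i-1)\|\,\|\mathbf e(1)\|}{i+1}\le\frac{2^\lambda C^2\|\mathbf e(1)\|}{(T+1)^\lambda}\sum_{i=1}^T\frac1{i+1}\longrightarrow0 .$$
Thus $M_l(T)\to x_l^*A^{-1}$. Summing (10) over $l$, we obtain a $T_0$, independent of $\gamma$, such that
$$E_{com}(T)\;\mathbb E\|\mathbf e(T+1)\|^2\ge(1-\delta)\kappa\qquad\text{for all }T\ge T_0.\tag{11}$$

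Finally, $K(T,T)=I/(T+1)$, so (8) gives $\mathbb E\|\mathbf e(T+1)\|^2\ge\mathbb E\|\boldsymbol\xi\|^2/(T+1)^2$. Take $\epsilon_0=\mathbb E\|\boldsymbol\xi\|^2/(T_0+1)^2$, which is positive because $\kappa>0$. An error of at most $\epsilon\le\epsilon_0$ then forces $T\ge T_0$, and (11) completes the proof. ∎

Part (b) did not use condition (4). Since it is uniform in $\gamma$, it also covers coefficients tuned to the target accuracy $\epsilon$.

### 3.1. Extension to More Than Two Nodes

Take $N$ synchronized nodes, with a channel from $S_m$ to $S_l$ whenever $m\ne l$ and $a_{l,m}\ne0$. Each node broadcasts the message (1), keeps a copy (2) for each neighbor, and updates by (3). No step above used $N=2$, so Theorem 1 and its proof hold word for word. Here $\kappa>0$ means that $\mathbf b\neq0$ and $a_{l,m}\sigma_{m,l}\ne0$ for at least one channel.

## 4. A DESIGN THAT MEETS THE BOUND

One example shows both that the order $\epsilon^{-1}$ cannot be improved in general and that the hypothesis of part (b) is needed. Let $\lambda\ge1$ and take $\gamma(t)=1/2$ for $t\ge2$. Then
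$$\alpha(j,t)\le\frac1{t+1}\sum_{i\ge j}2^{j-i}=\frac2{t+1}.$$
So (4) holds, and (9) gives $\mathbb E\|\mathbf e(t)\|^2=O(1/t)$. By (1), round $t$ costs energy $O(\|\mathbf x^*\|^2+1/t)$. Hence an $\epsilon$-minimizer is reached in $O(\epsilon^{-1})$ rounds with energy $O(\epsilon^{-1})$.

If $\mathbf x^*=0$, these rounds cost only $O(\log\epsilon^{-1})$. If instead $\boldsymbol\xi=0$, then (9) gives error $O(t^{-2})$, and energy $O(\epsilon^{-1/2})$ suffices. Thus the $\Omega(\epsilon^{-1})$ bound can fail when either factor of $\kappa$ vanishes. Designs with $\gamma(t)\to1$ are discussed in [4, Section 4].

## 5. CONCLUSION AND FUTURE WORK

Both parts of the Razavi–Luo theorem come from identity (6). Applied to the noise, it gives the convergence condition. Applied to the mean message, it gives the energy bound $(1-o(1))\kappa/\epsilon$ for the algorithm (1)–(3) whenever $\kappa>0$. The argument relies on the gradient being affine. We leave open whether an equally short proof exists for a fixed non-quadratic cost.
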